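\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\F}{F_{r,M}^d}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\title{Recovery of high-dimensional rank one tensors\\ from random points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the worst case error in the uniform norm with which a $d$-variate rank one tensor can be recovered from its values at $n$ independent, uniformly distributed points. The factors have $r$th derivatives bounded by $M$. For fixed $d\ge2$, we show that with high probability this error equals
\[
 n^{-r}\exp\sqrt{2r\ln(d-1)\ln n}
\]
up to powers of $\ln n$. Random points are thus optimal up to logarithms for $d=2$ and in no larger dimension. For growing $d$ they suffer from the curse of dimensionality for every $M>0$, although the problem itself is polynomially tractable for $M\le r!$. Neither loss is caused by the lack of adaption.
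\end{abstract}

\noindent{\bf Keywords:} Rank one tensors, random information, worst case error, curse of dimensionality, dispersion.

\noindent{\bf Classification:} Primary: 65Y20; Secondary: 41A25, 41A63, 60C05.

\section{Introduction}

A product of $d$ smooth univariate functions can be recovered from few function values if we may choose where to evaluate it. How much of this survives if the points are handed to us at random? We consider the class
\[
 \F=\Big\{\bigotimes_{i=1}^d f_i \;\Big|\; f_i\colon[0,1]\to[-1,1],\ \norm{f_i^{(r)}}\le M\Big\},
\]
where $r\in\mathbb N$, $M>0$, derivatives are weak, and $\norm{\cdot}$ is the uniform norm.

Bachmayr, Dahmen, DeVore and Grasedyck \cite{BDDG} showed that the optimal error with $n$ adaptively chosen function values has the order $n^{-r}$ for fixed $d$. Novak and Rudolf \cite{NR} proved the curse of dimensionality for $M\ge 2^rr!$. Krieg and Rudolf \cite{KR} showed that the problem is quasi-polynomially tractable for $M<2^rr!$, and polynomially tractable exactly for $M\le r!$. See also \cite[Example~8.14]{KU26}.

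The algorithms of these papers have two phases. They first search a point set, called a detector in \cite{KR}, for a non-zero of $f$. They then sample $f$ on the $d$ axis-parallel lines through that point. Random points are very good at the first task: they are used for it in \cite{NR}, and the detectors for $M\le r!$ in \cite{KR} are built from sets whose existence is shown by random sampling. We ask whether they can also take over the second.

The quality of a finite set $P\subset[0,1]^d$ is measured by
\[
 e(P)=\inf_{\varphi}\ \sup_{f\in\F}\norm{f-\varphi(f|_P)},
\]
where $\varphi$ is any map from the data to bounded functions. Let $P_n$ consist of $n$ independent, uniformly distributed points. The random variable $e(P_n)$ is the radius of random information in the sense of \cite{HKNPU,SU}. One sample has to serve all functions of the class. This differs from the Monte Carlo setting, where $f$ is fixed before the points are drawn.

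For many classes, random points are optimal up to logarithms. This holds for isotropic smoothness in the uniform norm \cite{BDKKW,KS} and for $L_2$-approximation under general assumptions \cite{KU21}. Rank one tensors have mixed smoothness $r$, and the closest uniform bound for random points that we found has the order $n^{-r+1/2}$ up to logarithms, for periodic Sobolev spaces of mixed smoothness \cite{PU}. In the discrete setting, a rank one array without zero entries can be completed from polynomially many random entries \cite{GL}. There, however, different sample points share coordinates.

Our main result determines $e(P_n)$ up to logarithms. For $s\ge1$, let
\[
 \Gamma(s)=\exp\sqrt{2r\ln(d-1)\ln s}.
\]

\begin{thm}\label{main}
Let $r\in\mathbb N$, $M>0$ and $d\ge2$. There are $c,C>0$ such that, for all sufficiently large $n$ and with probability at least $1-C(\ln n)^{-3}$,
\[
 c\,(\ln n)^{-7r-4}\ \le\ \frac{e(P_n)}{n^{-r}\,\Gamma(n)}\ \le\ C\,(\ln n)^{r(d+2)}.
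\]
\end{thm}

For $d=2$ we have $\Gamma=1$. For $d\ge3$, the factor $\Gamma(n)$ exceeds every power of $\ln n$ and stays below every positive power of $n$. It does not depend on $M$.

The following picture explains its form. After taking logarithms, we look for a sum of univariate functions that vanishes on $P_n$. A bump of height $a$ in one variable has width $a^{1/r}$ and disturbs about $na^{1/r}$ sample points. Each of these can be repaired by bumps of height $a/(d-1)$ in the other $d-1$ variables, which disturb further points. The cascade ends at height $n^{-r}$. It can be carried out if the product of its branching numbers is less than $n$, and this happens up to $a\approx n^{-r}\Gamma(n)$.

In high dimensions, the three ranges of $M$ from \cite{KR} collapse into one.

\begin{thm}\label{curse}
Let $r\in\mathbb N$, $M>0$ and $\alpha=1-\frac12\min\{1,(M/r!)^{1/r}\}$. There is $c>0$, depending only on $r$ and $M$, with the following property. If the first coordinates of an $n$-point set $P\subset[0,1]^d$ have mutual distances at least $\delta\in(0,1]$, and $n\alpha^d\le c\delta$, then $e(P)\ge1/4$. In particular,
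\[
 \mathbb P\big(e(P_n)\ge 1/4\big)\ \ge\ 1-c^{-1}n^3\alpha^d
 \qquad\text{for all } n,d\in\mathbb N.
\]
\end{thm}

Neither theorem is explained by the fact that random points are non-adaptive. Sampling the lines through \emph{every} point of a detector is a non-adaptive method. Its cost is at most the product of the costs of the two phases, so it keeps the tractability results of \cite{KR}. In fixed dimension, lines give more.

\begin{thm}\label{lines}
Let $r\in\mathbb N$, $M>0$ and $d\ge2$. There is $C>0$ such that, for every $n\ge2$, some set $P$ of at most $n$ points satisfies $e(P)\le C(\ln n/n)^r$.
\end{thm}

The upper bounds are proved in Section~\ref{sec2} and the lower bounds in Section~\ref{sec3}. We use the following notation. A \emph{box} is a product of subintervals of $[0,1]$. We write $|A|$ for volume, $\#A$ for cardinality and $\osc w=\sup w-\inf w$. Further, $[d]=\{1,\dots,d\}$ and $x_J=(x_i)_{i\in J}$. A point set has \emph{dispersion} at most $\tau$ if it meets every box of volume greater than $\tau$. Except in Theorem~\ref{curse}, constants may depend on $r$, $M$ and $d$, including those hidden in $\lesssim$ and $\asymp$. Throughout,
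\[
 q=d-1\qquad\text{and}\qquad \beta=(\ln q)/r .
\]

\section{Algorithms}\label{sec2}

All our upper bounds hold for the following method. We count function values only and do not discuss its implementation.

\begin{alg}
Given $P$ and $f|_P$, return any $g\in\F$ with $g|_P=f|_P$.
\end{alg}

Let $D(P)$ be the supremum of $\norm{f-g}$ over all $f,g\in\F$ that agree on $P$. The error of this algorithm is at most $D(P)$, and no method can tell such $f$ and $g$ apart. Hence
\begin{equation}\label{diam}
 D(P)/2\le e(P)\le D(P).
\end{equation}

We need two standard estimates for a function $w$ with bounded $r$th derivative. On an interval $I$ of length $h$, Taylor's formula and the equivalence of norms on polynomials give
\begin{equation}\label{landau}
 \norm{w^{(j)}}_I\lesssim h^{-j}\norm{w}_I+h^{r-j}\norm{w^{(r)}}_I,\qquad 0\le j\le r.
\end{equation}
Next, let $h\le1/(2r)$, and suppose that every closed subinterval of $[0,1]$ of length $h$ contains a point where $|w|\le\delta$. Every interval of length $2rh$ then contains $r$ such points with mutual distances at least $h$. Interpolation at these points yields
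\begin{equation}\label{interp}
 \norm{w}\lesssim\delta+h^r\norm{w^{(r)}}.
\end{equation}

For non-zero $f=\bigotimes f_i$ and $g=\bigotimes g_i$ in $\F$, we set
\[
 u_i=\frac{f_i}{\norm{f_i}},\quad v_i=\frac{g_i}{\norm{g_i}},\quad
 \ell_i=\norm{f_i}^{1/r},\quad k_i=\norm{g_i}^{1/r},\quad
 V=\norm{f}^{1/r},\quad\theta=\frac{\norm g}{\norm f}.
\]
Applying \eqref{landau} with $h=\ell_i$ and $h=k_i$ gives
\begin{equation}\label{scales}
 \norm{u_i^{(j)}}\lesssim\ell_i^{-j},\qquad \norm{v_i^{(j)}}\lesssim k_i^{-j},\qquad 0\le j\le r.
\end{equation}

\begin{lem}\label{peak}
Let $P$ have dispersion at most $\tau$. Let $f,g\in\F$ agree on $P$, where $\norm f\ge\norm g$ and $V\ge C\tau>0$ for a sufficiently large constant $C$.
\begin{enumerate}
\item[(a)] We have $2^{-d}\le\theta\le1$ and $\prod k_i\asymp\prod\ell_i=V$. There is $y\in P$ such that $|u_i(y_i)|\ge2^{-d}$ and $|v_i(y_i)|\ge2^{-d}$ for all $i$.
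\item[(b)] If there are $\kappa_i\in\mathbb R$ with $\norm{v_i-\kappa_iu_i}\le\delta$ for all $i$, then $\norm{f-g}\lesssim\delta V^r$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{scales}, we have $|u_i|\ge1/2$ on an interval of length $\asymp\ell_i$. The product of these intervals has volume $\asymp V$ and so contains some $y\in P$. Then $|g(y)|=|f(y)|\ge2^{-d}\norm f$, which implies (a).

For (b) we may assume $\delta\le1$, so that $|\kappa_i|\le2$. Exchanging the factors one at a time gives $\norm{g-\kappa f}\lesssim\delta\norm f$ with $\kappa=\theta\prod\kappa_i$. Evaluation at $y$ shows $|1-\kappa|\lesssim\delta$, and (b) follows.
\end{proof}

\subsection{Dense point sets}

We isolate the one property of random points that the upper bound uses. A set has \emph{complexity} at most $s$ if it can be written as
\[
 (B_1\cup\dots\cup B_l)\setminus(B_{l+1}\cup\dots\cup B_s)
\]
with boxes $B_1,\dots,B_s$. We call $P$ \emph{$\tau$-dense} if, for every $s\in\mathbb N$, it meets every set of complexity at most $s$ and volume greater than $s\tau$. The case $s=1$ is a bound on the dispersion. If $P$ is $\tau$-dense and a closed box $B$ is rescaled to the unit cube, then $P\cap B$ becomes $\tau/|B|$-dense.

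The next lemma is an instance of the usual net argument, see \cite{BEHW}.

\begin{lem}\label{dense}
For $n\ge2$, the set $P_n$ is $(20d\ln n/n)$-dense with probability at least $1-1/n$.
\end{lem}

\begin{proof}
Consider the $n^d$ open grid cubes of side $1/n$. Let $A$ be a set as above with $|A|>20ds\ln n/n$. Replace each of $B_1,\dots,B_l$ by the union of the cubes it contains, and each remaining box by the union of the cubes it meets. The resulting set $A'\subset A$ has volume at least $|A|-2ds/n\ge16ds\ln n/n$. Thus $P_n$ misses it with probability at most $n^{-16ds}$. There are at most $(s+1)(n+1)^{2ds}\le n^{5ds}$ such sets $A'$, and $\sum_{s\ge1}n^{-11ds}\le1/n$.
\end{proof}

The upper bound in Theorem~\ref{main} therefore follows from a deterministic statement, which we prove in the next two subsections.

\begin{prop}\label{upper}
If $P$ is $\tau$-dense and $\tau$ is sufficiently small, then
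\[
 e(P)\lesssim\big(\tau\Lambda^{d+1}\big)^r\,\Gamma(1/\tau),\qquad\text{where }\Lambda=\ln(1/\tau).
\]
\end{prop}

\subsection{Sums of univariate functions}

\begin{lem}\label{additive}
Let $P$ be $\tau$-dense, where $\tau$ is sufficiently small, and let $\Lambda=\ln(1/\tau)$. Suppose that $\norm{\xi_i^{(r)}}\le1$ for $i\in[d]$ and that $\sum_i\xi_i(x_i)=0$ for all $x\in P$. Then
\[
 \osc\xi_i\lesssim(\tau\Lambda^2)^r\,\Gamma(1/\tau)\qquad\text{for all } i.
\]
\end{lem}

\begin{proof}
By \eqref{landau} with $j=1$, there is a constant $c\in(0,1/2]$ with the following property.
\begin{itemize}
\item[$(*)$] If $|\xi_i|$ reaches a value $a\ge\omega^r$ on a closed interval of length $\omega$, and $0<\eta\le1$, then $|\xi_i|\ge(1-\eta)a$ on a subinterval of length $c\eta\omega$.
\end{itemize}

\emph{Step 1: typical values.}
Let $K=2^{d+4}dr/c$, and choose $h\in[K\tau,2K\tau]$ with $1/h\in\mathbb N$. Let $p_i$ be a piecewise polynomial of degree less than $r$ on the intervals of length $h$, with $\norm{\xi_i-p_i}\le h^r$. Then $|\sum_ip_i(x_i)|\le dh^r$ on $P$.

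Every sublevel or superlevel set of $p_i$, strict or not, is a union of at most $r/h$ intervals. A product of such sets for $p_1,\dots,p_d$ is the cube minus at most $dr/h$ boxes. It therefore meets $P$ if its volume exceeds $2dr\tau/h$, which is at most $2^{-d}c/8$.

Let $b_i$ be a median of $p_i$. Both $\prod\{p_i\ge b_i\}$ and $\prod\{p_i\le b_i\}$ meet $P$, so $|\sum b_i|\le dh^r$. Consequently, the set
\[
 \{p_i>b_i+2dh^r\}\times\prod_{k\ne i}\{p_k\ge b_k\}
\]
misses $P$, and its first factor has measure at most $c/16$. The same holds for $\{p_i<b_i-2dh^r\}$. We subtract $b_i$ from $\xi_i$ for each $i$ and add $\sum b_k$ to $\xi_1$. This preserves the hypotheses and the oscillations, and gives
\begin{equation}\label{typical}
 \big|\{|\xi_i|>4dh^r\}\big|\le c/8\qquad\text{for all } i.
\end{equation}

\emph{Step 2: large values spread.}
Let $m$ be the smallest natural number with $m+\beta m^2/2>\Lambda$. Then $m\le2\Lambda$ and $q^{m-1}\le\Gamma(1/\tau)$. For $0\le j\le m$, put
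\[
 \eta=\frac1{2m},\qquad a_j=(\tau\Lambda^2)^r\,q^{m-j}(1-\eta)^j,\qquad
 \omega_j=1\big/\lceil a_j^{-1/r}\rceil .
\]
Since $a_j\le1$ and $(1-\eta)^m\ge1/2$, we have $\omega_j^r\le a_j$ and $\omega_j\ge\frac14\tau\Lambda^2e^{\beta(m-j)}$.

Divide $[0,1]$ into closed intervals of length $\omega_j$. Call one of them \emph{$j$-bad for $\xi_i$} if $|\xi_i|$ reaches $a_j$ on it. Let $s_j$ be the number of $j$-bad intervals, summed over $i$. By $(*)$, we have $|\xi_i|\ge a_j/2>4dh^r$ on a fraction $c/2$ of each such interval. By \eqref{typical}, the $j$-bad intervals for $\xi_i$ thus cover a measure of at most $1/4$.

Let $j<m$, and choose $i$ such that $\xi_i$ has at least $s_j/d$ intervals that are $j$-bad. In each of them, $(*)$ gives a subinterval of length $c\eta\omega_j$ on which $|\xi_i|\ge(1-\eta)a_j=qa_{j+1}$. Let $A$ be the set of all $x$ such that $x_i$ lies in one of these subintervals and, for each $k\ne i$, the coordinate $x_k$ lies in no $(j+1)$-bad interval for $\xi_k$. On $A$ we have
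\[
 \sum_{k\ne i}|\xi_k(x_k)|<qa_{j+1}\le|\xi_i(x_i)|,
\]
so $A$ misses $P$. Its complexity is at most $s_j+s_{j+1}$. Hence
\[
 2^{-d}\,\frac{s_j}{d}\,c\eta\omega_j\le|A|\le(s_j+s_{j+1})\,\tau .
\]
As $\eta\omega_j/\tau\ge\frac1{16}\Lambda e^{\beta(m-j)}$ and $\Lambda$ is large, this gives $s_{j+1}\ge e^{1+\beta(m-j)}s_j$.

If $s_0\ge1$, it follows that $\ln s_m\ge m+\beta m^2/2>\Lambda$. This contradicts $s_m\le d/\omega_m<1/\tau$. Therefore $s_0=0$, that is, $\norm{\xi_i}<a_0\le q(\tau\Lambda^2)^r\Gamma(1/\tau)$.
\end{proof}

\subsection{Recovery from dense point sets}

As in the discrete problem \cite{GL}, we want to pass from products to sums by taking logarithms. This needs a large box on which neither $f$ nor $g$ is close to zero. The difficulty is that $f$ may vary rapidly in some variables and $g$ in others. The next lemma deals with this.

\begin{lem}\label{blocks}
Let $P$ be $\tau$-dense and $J\subset[d]$. Let $G$ and $H$ be functions on $[0,1]^J$ and $[0,1]^{[d]\setminus J}$ with $G(x_J)=H(x_{[d]\setminus J})$ for all $x\in P$. Suppose that both cubes are partitioned into boxes of volume at least $9\tau$, and that the respective function has oscillation at most $\eta$ on each box. Then $\osc G$ and $\osc H$ are at most $4\eta\ln(1/\tau)$.
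\end{lem}

A cube of dimension zero counts as one box of volume one.

\begin{proof}
Call two boxes on opposite sides adjacent if their product meets $P$. Let $U$ be a union of $s\ge1$ boxes on one side, and let $U'$ be the union of the $s'$ boxes adjacent to one of them. The product of $U$ and the complement of $U'$ misses $P$, so
\[
 |U|\,(1-|U'|)\le(s+s')\,\tau.
\]
We have $|U|\ge9s\tau$ and $s,s'\le1/(9\tau)$. Hence $|U'|\le1/2$ implies $s'\ge3s$, and $|U|>1/2$ implies $|U'|>1/2$.

Starting from any box, the endpoints of the walks of length $t=\lceil\ln(1/\tau)\rceil$ therefore cover a volume greater than $1/2$. So any two boxes on the same side are joined by a walk of length $2t$. The ranges of the functions on adjacent boxes intersect, and we obtain the bound $(2t+1)\eta\le4\eta\ln(1/\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
Let $f,g\in\F$ agree on $P$, with $\norm f\ge\norm g$. Since $\norm{f-g}\le2V^r$, we may assume $V\ge\tau\Lambda^{d+1}$. Let $y$ be the point from Lemma~\ref{peak}.

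\emph{Step 1: choice of a box.}
Put
\[
 J=\{i\mid\ell_i\ge k_i\},\qquad \lambda_i=\frac{\min\{\ell_i,k_i\}}{\max\{\ell_i,k_i\}}.
\]
By \eqref{scales}, there is a closed interval $I_i\ni y_i$ of length $\asymp\max\{\ell_i,k_i\}$ on which $|u_i|\ge2^{-d-1}$ if $i\in J$, and $|v_i|\ge2^{-d-1}$ if $i\notin J$. Let $B=\prod I_i$ and $\lambda=V/|B|$. Since $\prod k_i\asymp\prod\ell_i=V$,
\begin{equation}\label{balance}
 \prod_{i\in J}\lambda_i\asymp\lambda\asymp\prod_{i\notin J}\lambda_i,
 \qquad\text{and so}\qquad\lambda\lesssim\lambda_i\le1\quad\text{for all } i.
\end{equation}
In Steps 2 and 3 we rescale $B$ to the unit cube. Then $P\cap B$ is $\tau'$-dense, where
\[
 \tau\le\tau'=\lambda\tau/V\le\lambda\Lambda^{-d-1}.
\]

\emph{Step 2: the factors stay away from zero on $B$.}
On $I_i$, let $\varrho_i=v_i/u_i$ for $i\in J$ and $\varrho_i=u_i/v_i$ for $i\notin J$. The denominators are bounded away from zero. In the rescaled variable, \eqref{scales} gives $\norm{\varrho_i^{(j)}}\lesssim\lambda_i^{-j}$ for $0\le j\le r$. Moreover, $|\varrho_i(y_i)|\ge2^{-d}$. The functions
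\[
 G=\theta\bigotimes_{i\in J}\varrho_i\qquad\text{and}\qquad H=\bigotimes_{i\notin J}\varrho_i
\]
agree on $P\cap B$, because $f$ and $g$ do.

Let $\varepsilon\in(0,1)$ be a constant, and divide the $i$th side of the cube into $\lceil\Lambda/(\varepsilon\lambda_i)\rceil$ equal parts. On the resulting boxes, $G$ and $H$ have oscillation $\lesssim\varepsilon/\Lambda$. By \eqref{balance}, the boxes on both sides have volume
\[
 \gtrsim(\varepsilon/\Lambda)^d\lambda\ge\varepsilon^d\Lambda\tau',
\]
which is at least $9\tau'$ for small $\tau$. Lemma~\ref{blocks} shows that $\osc G$ and $\osc H$ are $\lesssim\varepsilon$. At $y$, both functions have absolute value $\gtrsim1$. If $\varepsilon$ is small enough, the same is true on all of $B$. Since every $\varrho_i$ is bounded, we conclude that $|\varrho_i|\asymp1$ on $I_i$.

\emph{Step 3: the quotients are almost constant on $B$.}
Let $\kappa_i=v_i(y_i)/u_i(y_i)$, so that $|\kappa_i|\asymp1$ and $\theta\prod\kappa_i=1$. By Step 2, the function
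\[
 \xi_i=\ln\frac{v_i}{\kappa_iu_i}
\]
is well defined on $I_i$. It satisfies $\xi_i(y_i)=0$, $\norm{\xi_i}\lesssim1$ and $\norm{\xi_i^{(r)}}\lesssim\lambda_i^{-r}\lesssim\lambda^{-r}$. We also have $\sum_i\xi_i(x_i)=0$ on $P\cap B$. Lemma~\ref{additive}, applied with $\tau'$, gives
\[
 \norm{\xi_i}\lesssim\lambda^{-r}(\tau'\Lambda^2)^r\,\Gamma(1/\tau)=(\tau\Lambda^2/V)^r\,\Gamma(1/\tau)=:\delta .
\]

\emph{Step 4: extension to the whole cube.}
We return to the original variables, fix $i$, and put $w=v_i-\kappa_iu_i$. Let $x\in P$ satisfy $x_j\in I_j$ for all $j\ne i$. Then $f(x)=g(x)$ reads
\[
 \kappa_iu_i(x_i)=v_i(x_i)\exp\Big(\sum_{j\ne i}\xi_j(x_j)\Big),
\]
and so $|w(x_i)|\lesssim\delta$. By the dispersion bound, every interval of length $h=2\tau|I_i|/|B|$ contains such a coordinate $x_i$. From \eqref{balance} and \eqref{scales},
\[
 h\lesssim\frac{\tau}{V}\min\{\ell_i,k_i\},\qquad \norm{w^{(r)}}\lesssim\min\{\ell_i,k_i\}^{-r}.
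\]
Now \eqref{interp} gives $\norm w\lesssim\delta$. By Lemma~\ref{peak}(b), $\norm{f-g}\lesssim(\tau\Lambda^2)^r\Gamma(1/\tau)$, and \eqref{diam} completes the proof.
\end{proof}

\subsection{Recovery from lines}

We use the lines of \cite{BDDG} on all scales at once.

\begin{proof}[Proof of Theorem~\ref{lines}]
Let $T\in\mathbb N$. For $0\le j\le T$, choose $D_j\subset[0,1]^{d-1}$ with dispersion at most $2^{-j}$ and $\#D_j\lesssim2^j$; see \cite{AHR}. Put
\[
 P=\bigcup_{i\in[d]}\ \bigcup_{j=0}^T\big\{x\in[0,1]^d\mid x_i\in2^{j-T}\mathbb Z,\ x_{[d]\setminus\{i\}}\in D_j\big\}.
\]
Then $\#P\lesssim T2^T$, so it suffices to show $D(P)\lesssim2^{-rT}$. If a box $I\times B$ has volume greater than $2^{2-T}$, choose $j$ with $2^{-j}<|B|\le2^{1-j}$. Then $|I|>2^{j-T}$, and the box meets $P$. So $P$ has dispersion at most $2^{2-T}$.

Let $f,g$ agree on $P$, with $\norm f\ge\norm g$. We may assume $V\ge C2^{-T}$ for a large constant $C$, so Lemma~\ref{peak} applies. Fix $i$ and suppose first that $\ell_i\le k_i$. There is a box in the other variables, of volume $\asymp V/\ell_i$, on which $|u_l|\ge1/2$ for all $l\ne i$. It meets $D_j$ for some $j\le T$ with $2^{-j}\asymp V/\ell_i$. On the corresponding line, $f=g$ means that $u_i=\kappa v_i$ at all multiples of $2^{j-T}$, for some $|\kappa|\lesssim1$. By \eqref{scales} and \eqref{interp},
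\[
 \norm{u_i-\kappa v_i}\lesssim(2^{j-T}/\ell_i)^r\lesssim(2^{-T}/V)^r=:\delta.
\]
Since $\delta$ is small, $|\kappa|\ge1/2$, and thus $\norm{v_i-\kappa^{-1}u_i}\lesssim\delta$. If $k_i<\ell_i$, we exchange the roles of $f$ and $g$, whose norms are comparable. Lemma~\ref{peak}(b) gives $\norm{f-g}\lesssim2^{-rT}$.
\end{proof}

\section{Lower bounds}\label{sec3}

By \eqref{diam}, we need two distant tensors that agree on the sample. Fix a smooth function $\psi$ with support in $(-1,1)$ and $0\le\psi\le1=\psi(0)$. We first prove the lower bound in Theorem~\ref{main} and then Theorem~\ref{curse}.

\begin{proof}[The case $d=2$]
Some open interval of length $1/(n+1)$ contains no first coordinate of a sample point. A scaled copy of $\psi$ on this interval, of height $\asymp n^{-r}$, defines a function in $\F$ that vanishes on $P_n$. Hence $e(P_n)\gtrsim n^{-r}$.
\end{proof}

Now let $d\ge3$. Instead of building the cascade from the introduction, we argue by duality. Let $W$ be the set of functions $\phi$ on $[0,1]$ with $\norm{\phi^{(j)}}\le1$ for $0\le j\le r$. Let $z$ be one more independent, uniformly distributed point, put $Q=P_n\cup\{z\}$, and define
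\[
 a=\sup\Big\{\sum_i\phi_i(z_i)\ \Big|\ \phi_i\in W,\ \sum_i\phi_i(x_i)=0\text{ for all }x\in P_n\Big\}.
\]
For such $\phi_i$ and a small constant $\varepsilon>0$, the tensors $\bigotimes\frac12e^{\varepsilon\phi_i}$ and $\bigotimes\frac12$ lie in $\F$ and agree on $P_n$. Comparing their values at $z$ shows that
\begin{equation}\label{reduction}
 e(P_n)\gtrsim a.
\end{equation}

The lemma of Smolyak and Bakhvalov \cite{Ba} states the following. On a convex symmetric class, a linear functional can be recovered from finitely many others by a linear rule whose worst case error is the supremum of the functional over the inputs with zero data. We apply this to evaluation at $z$ on the class of sums $\sum_i\phi_i(x_i)$ with $\phi_i\in W$. It gives weights $\mu\colon Q\to\mathbb R$ with $\mu(z)=-1$ and
\begin{equation}\label{dual}
 \Big|\sum_{x\in Q}\mu(x)\phi(x_i)\Big|\le a\qquad\text{for all }\phi\in W,\ i\in[d].
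\end{equation}
Write $\norm\mu_S=\sum_{x\in S}|\mu(x)|$. We will show that this mass grows by a factor of almost $d-1$ from one neighborhood of $z$ to the next.

Call $T\subset Q$ \emph{$(\omega,\delta)$-sparse} if $\sum_i\#T_i\le(1+\delta)\#T$ for all subsets $T_1,\dots,T_d$ of $T$ with the following property: for each $y\in T_i$ there is $x\in T\setminus T_i$ with $|x_i-y_i|<2\omega$.

\begin{lem}\label{sparse}
Let $\delta\ge0$ and $4\omega t_0\le1$, and suppose that
\[
 \gamma:=2^{d+2}e\,(n+1)\,\omega\,(4\omega t_0)^\delta\le1/2.
\]
With probability at least $1-2\gamma$, all subsets of $Q$ with at most $t_0$ elements are $(\omega,\delta)$-sparse.
\end{lem}

\begin{proof}
Fix the indices of $t\le t_0$ points forming $T$, and of subsets with $\sum\#T_i>(1+\delta)t$. For each $i$, condition on the $i$th coordinates of the points of $T\setminus T_i$. Every $y\in T_i$ then has the required neighbor with probability at most $4\omega t$, independently for all $i$ and $y$. The failure probability is thus at most
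\[
 \sum_{1\le t\le t_0}\binom{n+1}{t}2^{dt}(4\omega t)^{(1+\delta)t}\le\sum_{t\ge1}\gamma^t\le2\gamma.\qedhere
\]
\end{proof}

The next proof adapts the sorting argument by which Berinde et al.\ \cite{BGIKS} show that expander graphs almost preserve the $\ell_1$-norm of sparse vectors.

\begin{lem}\label{growth}
Let $0<\omega\le1$ and $S\subset Q$. Let $S'$ be the set of all $y\in Q$ with $|x_i-y_i|<\omega$ for some $x\in S$ and some $i$. If all subsets of $S'$ are $(\omega,\delta)$-sparse, then
\[
 (q-\delta)\norm\mu_S\le(1+\delta)\norm\mu_{S'}+Ca\,\omega^{-r}.
\]
\end{lem}

\begin{proof}
For each $i$, go through $S$ in order of decreasing $|\mu|$. Put a point into the set $Z_i$ if its $i$th coordinate has distance at least $2\omega$ from those of all points put there before. For $x\in Z_i$, let
\[
 U_i(x)=\{y\in Q\setminus\{x\}\mid |x_i-y_i|<\omega\}\subset S'.
\]
For fixed $i$, these sets are disjoint from each other and from $Z_i$. The bumps $\psi((\cdot-x_i)/\omega)$, $x\in Z_i$, have disjoint supports, so each signed sum of them lies in $C\omega^{-r}W$. Moreover,
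\[
 \Big|\sum_{y\in Q}\mu(y)\,\psi\Big(\frac{y_i-x_i}{\omega}\Big)\Big|
 \ge|\mu(x)|-\sum_{y\in U_i(x)}\min\{|\mu(x)|,|\mu(y)|\}.
\]
Indeed, the right side is at most zero if $|\mu(y)|\ge|\mu(x)|$ for some $y\in U_i(x)$, and otherwise this is the triangle inequality. With \eqref{dual} we get
\begin{equation}\label{sum}
 \sum_i\sum_{x\in Z_i}\Big(|\mu(x)|-\sum_{y\in U_i(x)}\min\{|\mu(x)|,|\mu(y)|\}\Big)\le Ca\,\omega^{-r}.
\end{equation}

For $s>0$, let $T=\{y\in S'\mid|\mu(y)|>s\}$. Let $T_i$ consist of the points of $T$ that lie in $U_i(x)$ for some $x\in Z_i\cap T$. The left side of \eqref{sum} equals
\[
 \int_0^\infty\sum_i\big(\#(Z_i\cap T)-\#T_i\big)\,{\rm d}s .
\]
Since $T$ is sparse, $\sum_i\#T_i\le(1+\delta)\#T$. By the order of selection, every point of $(S\cap T)\setminus Z_i$ has distance less than $2\omega$ in coordinate $i$ from a point of $Z_i\cap T$. Since $S\cap T$ is sparse, it follows that
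\[
 \sum_i\#(Z_i\cap T)\ge d\,\#(S\cap T)-(1+\delta)\#(S\cap T)=(q-\delta)\#(S\cap T).
\]
Integration over $s$ gives the claim.
\end{proof}

\begin{proof}[The case $d\ge3$]
Let $n$ be large and $L=\ln n$. Put
\[
 m=\big\lfloor\sqrt{2L/\beta}-(4/\beta)\ln L\big\rfloor .
\]
Then
\begin{equation}\label{choice}
 \beta m^2/2+4m\ln L\le L\qquad\text{and}\qquad q^m\gtrsim L^{-4r}\,\Gamma(n).
\end{equation}
For $9\le k\le m$, define
\[
 \omega_k=Le^{\beta k}/n,\qquad\delta_k=4/k,\qquad t_k=L^{2m}\exp\Big(\beta\sum_{l=k}^ml\Big).
\]
We have $\sum_{l=k}^ml\le(m^2-k^2)/2+m$. Together with \eqref{choice}, this gives for large $n$
\[
 \ln(4\omega_kt_k)\le-\beta k^2/2-m\ln L,
 \qquad\text{and so}\qquad(4\omega_kt_k)^{\delta_k}\le e^{-2\beta k}L^{-4}.
\]

With probability at least $1-CL^{-3}$, the following three statements hold.
\begin{enumerate}
\item[(i)] For $9\le k\le m$, all subsets of $Q$ with at most $t_k$ elements are $(\omega_k,\delta_k)$-sparse.
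\item[(ii)] All subsets of $Q$ are $(n^{-1}L^{-3},0)$-sparse.
\item[(iii)] In each coordinate, every interval of length $L/n$ contains at most $CL$ points of $Q$.
\end{enumerate}
Statements (i) and (ii) follow from Lemma~\ref{sparse}, with $\gamma\lesssim e^{-\beta k}L^{-3}$ and $\gamma\lesssim L^{-3}$, respectively. Statement (iii) follows from Chernoff's bound and a union bound over a grid of such intervals.

Assume (i)--(iii). Let $S_m=\{z\}$. For $k=m,\dots,9$, let $S_{k-1}$ be the set $S'$ of Lemma~\ref{growth} for $S=S_k$ and $\omega=\omega_k$. By (iii), $\#S_{k-1}\le L^2e^{\beta k}\#S_k$, and hence $\#S_{k-1}\le t_k$. By (i), Lemma~\ref{growth} applies. Since $\omega_k^{-r}\le n^rq^{-k}$ and $(q-\delta_k)/(1+\delta_k)\ge q(1-8/k)$, it yields
\[
 q^{k-1}\norm\mu_{S_{k-1}}\ge\Big(1-\frac8k\Big)q^k\norm\mu_{S_k}-Can^r .
\]
We start from $\norm\mu_{S_m}=1$ and use $\prod_{k=9}^m(1-8/k)=\binom m8^{-1}\ge m^{-8}$. This gives
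\[
 q^8\norm\mu_Q\ge m^{-8}q^m-Cm\,an^r .
\]
On the other hand, (ii) and Lemma~\ref{growth} with $S=Q$ give
\[
 (d-2)\norm\mu_Q\le Ca\,n^rL^{3r}.
\]
As $m\lesssim\sqrt L$, the last two inequalities and \eqref{choice} imply
\[
 a\gtrsim n^{-r}q^mL^{-3r-4}\gtrsim n^{-r}\,\Gamma(n)\,L^{-7r-4}.
\]
By \eqref{reduction}, Theorem~\ref{main} is proved.
\end{proof}

The last argument uses the reflected peaks of \cite{NR}. Here they need not vanish on the sample. It is enough that they are small there, since a single factor can then imitate their values.

\begin{proof}[The case of growing $d$]
Let $b=\min\{1,(M/r!)^{1/r}\}$ and $u(t)=(1-bt)^r$. Consider the $2^d$ tensors $g\in\F$ whose factors are $u(t)$ or $u(1-t)$. All of them have norm one. For every $x$, the average of $g(x)^{1/r}$ over these tensors is $(1-b/2)^d=\alpha^d$. Hence one of them satisfies $\sum_{x\in P}g(x)^{1/r}\le n\alpha^d$, and so
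\[
 0\le g(x)\le(c\delta)^r\qquad\text{for all }x\in P.
\]
Define
\[
 f_1(t)=\sum_{x\in P}g(x)\,\psi\Big(\frac{2(t-x_1)}{\delta}\Big),\qquad f=f_1\otimes1\otimes\dots\otimes1 .
\]
The bumps have disjoint supports. Thus $f=g$ on $P$, $\norm{f_1}\le c^r$ and $\norm{f_1^{(r)}}\le(2c)^r\norm{\psi^{(r)}}$. For $c$ small in terms of $r$ and $M$, we get $f\in\F$ and $\norm{f-g}\ge1/2$. Therefore $e(P)\ge1/4$.

For $P_n$, take $\delta=n\alpha^d/c$. We may assume $\delta\le1$, as the claim is empty otherwise. Two first coordinates are closer than $\delta$ with probability at most $n^2\delta$. This proves Theorem~\ref{curse}.
\end{proof}

\begin{rem}
Lemma~\ref{additive} and the bound on $a$ show that Theorem~\ref{main} also holds for the class of sums $\sum_i\phi_i(x_i)$ with $\phi_i\in W$. They also show that, for $d\ge3$, the factor $\Gamma(1/\tau)$ in Proposition~\ref{upper} cannot be lowered by more than a power of $\ln(1/\tau)$.
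\end{rem}

\begin{rem}
We have not determined the exact power of the logarithm in Theorem~\ref{main}, nor the best base in Theorem~\ref{curse}. We also leave open whether the logarithm in Theorem~\ref{lines} is necessary.
\end{rem}

\end{document}
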